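\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand\R{\mathbb R}
\newcommand\EE{\mathbb E}
\newcommand\wt{{\rm wt}}
\newcommand\vol{{\rm vol}}
\newcommand\ee{{\rm e}}
\newcommand\bal{{\bar\alpha}}

\title{The Rate of Convergence of Row Equalization in Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 05C42, 05C65; Secondary 05C80, 05C85, 90C25}

\begin{document}

\begin{abstract}
In this paper we determine the rate of convergence of Billig's row equalization algorithm, which computes the densest subhypergraph and the spectral decomposition of a hypergraph. It was conjectured to need $O(\log n)$ sweeps on generic inputs. For a random uniform hypergraph of large constant average degree we prove that the exact decomposition is certified after $\Theta(\log^3 n)$ sweeps, and that the mean square error after $t$ sweeps is $\exp(-\Theta(t^{1/3}+t/\log^2 n))$. If the average degree is a large multiple of $\log n$, one sweep is enough. On arbitrary hypergraphs a fixed order of rows may need $\Omega(n)$ sweeps for constant accuracy, while rows chosen at random reach accuracy $\varepsilon$ in essentially $\varepsilon^{-2}\log n$ sweeps, whatever the degrees, sizes and weights of the hyperedges.
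\end{abstract}

\maketitle

\section{Introduction}

Billig \cite{Bi} proposed a very simple algorithm for finding the densest part of a hypergraph. Each hyperedge is spread over its vertices. One then goes through the hyperedges again and again, redistributing each of them so that the loads of its vertices become as level as possible. Billig left the rate of convergence open. On the basis of experiments he conjectured that a logarithmic number of sweeps suffices for generic hypergraphs. This paper is devoted to the following

\noindent
{\bf Convergence Problem:} Determine how many sweeps the algorithm needs, for a generic hypergraph and in the worst case.

Let $H=(V,E)$ have $n$ vertices with weights $w_v>0$ and degrees $d_v$, and $m$ hyperedges with weights $u_e>0$. Its density is $\wt(E)/\wt(V)$. Subhypergraphs will be called subgraphs. The {\it spectral decomposition} of $H$ is obtained by taking the largest subgraph of maximum density, deleting its hyperedges, removing its vertices from the other hyperedges, and repeating. This yields factors $(V_i,E_i)$ with densities $\alpha_1>\alpha_2>\ldots$. We put $s_v^*=\alpha_i$ for $v\in V_i$. Isolated vertices have $s^*_v=0$.

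A {\it support matrix} $A=(a_{ev})$ has non-negative entries, vanishing for $v\notin e$, with $\sum_v w_va_{ev}=u_e$. Its column sums $s_v=\sum_e a_{ev}$ are called {\it loads}, and $s_{\max}=\max_v s_v\geq\alpha_1$. The algorithm starts from the matrix with $a_{ev}$ proportional to $1/d_v$ in each row. A {\it sweep} equalizes all rows in turn (see Section \ref{rows}) and takes $O(D)$ operations, where $D=\sum_v d_v$.

\begin{definition}
Let $H$ be unweighted. Let $q_i$ be the denominator of $\alpha_i$, and let $n_i=|V_i\cup V_{i+1}\cup\ldots|$. A support matrix is final if

(1) $a_{ev}=0$ unless $e$ and $v$ belong to the same factor;

(2) $s_v<\alpha_i+1/(q_in_i)$ for all $i$ and all $v\in V_i\cup V_{i+1}\cup\ldots$.

\noindent
We denote by $T(H)$ the number of sweeps needed to reach a final matrix.
\end{definition}

For $i=1$, condition (2) is the stopping test of \cite{Bi}. A final matrix passes this test in each of the successive quotients.

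The algorithm has a longer history. Hajek \cite{Ha} studied balanced loads and their iterative computation, with random hypergraphs as the main example. The limiting distribution of $s^*$ in sparse random graphs was found by Anantharam and Salez \cite{AS}. For graphs the same iteration appears in \cite{ZLFC}, where convergence is proved without a rate. An integer version on random graphs with $m\geq C n\log n$ was shown to balance perfectly in polynomial time in \cite{CRS}.

Row equalization is block coordinate descent for $\sum_v w_vs_v^2$. Methods of this kind converge linearly \cite{LT, NJJ, EN, ENV}, but the known bounds on the number of sweeps are polynomial in $n$. For the exact decomposition of a graph, the accelerated method of Nguyen and Ene \cite{NE} needs $O(n\log n)$ sweeps, and flow algorithms take time $m^{1+o(1)}$ \cite{HQC}.

Our model of a generic hypergraph is $H_r(n,m)$. Its hyperedges $e_1,\ldots,e_m$ are independent uniformly random $r$-element subsets of $V$, they are processed in this order, and all weights equal $1$. The average degree is $d=rm/n$. We fix $r\geq2$ and write ``whp'' for ``with probability tending to $1$ as $n\to\infty$''. Our main result is the following.

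\begin{theorem}
\label{main}
There are positive constants $d_0,c_0,K_0$, depending only on $r$, such that $H=H_r(n,m)$ has the following properties whp.

\noindent
(a) If $d\geq d_0$, then $T(H)=O(\log^3n)$.

\noindent
(b) If $d\geq K_0\log n$, then $T(H)\leq1$.

\noindent
(c) If $1\leq d\leq c_0\log n$, then $T(H)=\Omega(d^{-2}\log^3n)$.
\end{theorem}

Thus the conjectured bound for the spectral decomposition holds when $d\geq K_0\log n$ and fails when $1\leq d=o(\log n)$. For constant $d\geq d_0$ the correct answer is $\Theta(\log^3n)$. In (a) and (b) we also show that rounding the loads returns $s^*$. Hence the densest subgraph and the whole decomposition of a random hypergraph are found exactly in $O(D\log^3n)$ arithmetic operations.

In the sparse case we can describe the entire course of convergence. Let $s(t)$ be the vector of loads after $t$ sweeps.

\begin{theorem}
\label{law}
Suppose that $d\geq d_0$ is bounded, and let $t_0=t_0(n)\to\infty$. Then whp, simultaneously for all $t\geq t_0$,
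$$\frac1n\,\|s(t)-s^*\|^2=\exp\left(-\Theta\left(t^{1/3}+\frac{t}{\log^2n}\right)\right).$$
\end{theorem}

The exponent $1/3$ comes from rare long paths, as in the analysis of linear diffusion on random graphs by Bray and Rodgers \cite{BR}. Our iteration is not linear, since a hyperedge stops conducting when its entries reach zero. The main work is to show that this creates no slower modes.

We turn to arbitrary weighted hypergraphs. Put $W=\wt(V)/\min_vw_v$ and $\omega=2+\log W$, so that $W=n$ for unit vertex weights. In Section \ref{worst} we extract from each support matrix, by sorting its rows, a subgraph of density $\beta\leq\alpha_1$. The inequality $s_{\max}\leq(1+\varepsilon)\beta$ certifies that both the matrix and the subgraph are optimal within a factor $1+\varepsilon$.

\begin{theorem}
\label{arb}
Let $0<\varepsilon\leq1/4$.

\noindent
(a) Start from any support matrix, and at each step equalize a row chosen independently and uniformly at random. The expected total number of steps at which $s_{\max}>(1+\varepsilon)\beta$ is $O(m\,\omega\,(\varepsilon^{-2}+\log\omega))$.

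\noindent
(b) There are instances with arbitrarily large $W$ on which, with probability at least $1/2$, this process keeps $s_{\max}>(1+\varepsilon)\alpha_1$ for $\Omega(m\,\varepsilon^{-2}\log(\varepsilon W))$ steps.

\noindent
(c) For every even $n\geq50$ there is a weighted hypergraph with $W=n$ on which Billig's algorithm, with a fixed order of rows, has $s_{\max}>\frac76\alpha_1$ after $t$ sweeps whenever $t+1\leq n/50$.
\end{theorem}

For graphs, other algorithms reach a $(1+\varepsilon)$-approximation with comparable or better bounds \cite{BGM, NE, GT}. Part (a) shows that an iteration with no parameters at all has such a guarantee, for every $\varepsilon$ at once and for every weighted hypergraph. A gap between cyclic and random orders for unconstrained quadratic problems was established in \cite{SY}.

We do not prove upper bounds for $d<d_0$, and the bounds (a) and (c) of Theorem \ref{main} do not match when $d$ grows. Also, our lower bounds for random hypergraphs come from factors of low density, which leaves the following open.

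\begin{question}
For constant $d\geq d_0$, does the stopping test for the first factor alone require $\Omega(\log^3n)$ sweeps?
\end{question}

The paper is organized as follows. Section \ref{rows} describes a single equalization. In Section \ref{cores} we bound the rate of convergence for any hypergraph with an expanding core, and in Section \ref{sparse} we find such a core in $H_r(n,m)$. Section \ref{dense} treats dense random hypergraphs, and Section \ref{paths} gives the lower bounds. Theorem \ref{arb} is proved in Section \ref{worst}.

\section{Row equalization}
\label{rows}

Fix a support matrix $A$ and a hyperedge $e$. The {\it level} $\ell_e$ is the unique solution of
$$\sum_{v\in e}w_v\,(\ell_e-s_v+a_{ev})_+=u_e .$$
To equalize row $e$ is to replace its entries by $a'_{ev}=(\ell_e-s_v+a_{ev})_+$. The new load of $v\in e$ is $s'_v=\max(s_v-a_{ev},\ell_e)$.

\begin{lemma}
\label{step}
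Let $\varphi$ be convex and differentiable, and let $\Phi=\sum_vw_v\varphi(s_v)$.

\noindent
(a) If $a'_{ev}>0$, then $v$ has the least new load in $e$. Hence the new row minimizes $\sum_vw_vs'_vx_v$ over all admissible rows $x$.

\noindent
(b) No other change of row $e$ gives a smaller value of $\Phi$. In particular $\Phi$ does not increase, and neither does $s_{\max}$.

\noindent
(c) The decrease of $\Phi$ equals
$$\Gamma_e=\sum_{v\in e}w_v\int_{s'_v}^{s_v}\big(\varphi'(x)-\varphi'(\ell_e)\big)\,dx,$$
and every term is non-negative. For $\varphi(x)=x^2/2$ we have $\Gamma_e\geq\frac12\sum_vw_v(s_v-s'_v)^2$.
\end{lemma}

\begin{proof}
Part (a) is clear from the formula for $s'_v$. By (a), the new row also minimizes $\sum_v w_v\varphi'(s'_v)x_v$, so (b) follows by convexity. The claim about $s_{\max}$ follows by taking $\varphi(x)=x^p$ with $p\to\infty$. For (c), note that $\sum_vw_v(s_v-s'_v)=0$ and that $s'_v$ lies between $s_v$ and $\ell_e$.
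\end{proof}

We use two results of \cite{Bi}. First, if a weighted hypergraph of density $\alpha$ has no denser subgraph, then it has a support matrix with all loads equal to $\alpha$ (\cite{Bi}, Proposition 3.1). Second, every $H$ has a support matrix with loads $s^*$ in which $a_{ev}=0$ unless $e$ and $v$ belong to the same factor (\cite{Bi}, Theorem 4.5).

From now until the end of Section \ref{paths}, hypergraphs are unweighted and $r$-uniform. The letters $c$ and $K$ denote positive constants which depend only on $r$ and may change from line to line.

The factor of a hyperedge is the last factor that it meets. So the matrix with loads $s^*$ places each hyperedge where $s^*$ is smallest, and $\langle s^*,s-s^*\rangle\geq0$ for every support matrix. Therefore the {\it energy} $G=\frac12(\|s\|^2-\|s^*\|^2)$ satisfies
\begin{equation}
\label{energy}
\tfrac12\|s-s^*\|^2\leq G\leq\langle s,s-s^*\rangle .
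\end{equation}
We write $G_t$ for the energy after $t$ sweeps.

\begin{lemma}
\label{final}
If $G_t<n^{-4}/8$, then the matrix after $t+1$ sweeps is final, and $s^*_v$ is the fraction with denominator at most $n$ nearest to $s_v$.
\end{lemma}

\begin{proof}
Throughout sweep $t+1$ we have $|s_v-s_v^*|<1/(2n^2)$. Distinct fractions with denominators at most $n$ differ by at least $1/n^2$. This gives the last claim and condition (2). By Lemma \ref{step}(a), an entry $a_{ev}$ is left positive only if $v$ minimizes $s^*$ on $e$, which is condition (1).
\end{proof}

\section{Expanding cores}
\label{cores}

Set $\eta=1/(24r^2)$, and let $\vol\,S=\sum_{v\in S}d_v$.

\begin{definition}
A non-empty set $U\subset V$, with complement $B$, is an expanding core of degree $d\geq1$ if

(C1) each $v\in U$ has $|d_v-d|\leq\eta d$ and belongs to at most $\eta d$ hyperedges meeting $B$;

(C2) each $S\subset U$ with $|S|\leq n/2$ contains at most $\frac{2d}{3r}|S|$ hyperedges.

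\noindent
Two vertices of $B$ are adjacent if they share a hyperedge. The connected components of $B$ are called clusters.
\end{definition}

We first show that loads inside the core can be levelled by a small change of the matrix. The argument is a Cheeger inequality for the directed network given by a support matrix.

\begin{lemma}
\label{route}
Let $A$ be a support matrix, and let $\bal$ be the mean of its loads on $U$. Let $\mathcal A$ be the set of support matrices which agree with $A$ in the columns of $B$ and have load $\bal$ at each vertex of $U$.

\noindent
(a) $\mathcal A$ is not empty.

\noindent
(b) Let $\pi\in\R^U$ have median $0$, and put $\pi_e=\min_{v\in e\cap U}\pi_v$. Then every $A'\in\mathcal A$ satisfies
$$\sum_e\sum_{v\in e\cap U}a'_{ev}(\pi_v-\pi_e)^2\geq2\eta^2d\,\|\pi\|^2 .$$

\noindent
(c) Some $A'\in\mathcal A$ satisfies $\sum\limits_{e,v}(a_{ev}-a'_{ev})^2\leq\dfrac1{\eta^2d}\sum\limits_{v\in U}(s_v-\bal)^2$.
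\end{lemma}

\begin{proof}
Consider the weighted hypergraph on $U$ with hyperedges $e\cap U$ of weights $\sum_{v\in U}a_{ev}$, omitting those of weight zero. Its density is $\bal$. All weights are at most $1$, and they equal $1$ when $e\subset U$. For $S\subset U$, let $I(S)$ and $M(S)$ be the total weights of its hyperedges contained in $S$ and meeting $S$, respectively.

Put $\alpha=d/r$. By (C1) we have $(1-2\eta)\alpha\leq\bal\leq(1+\eta+\eta r)\alpha$, so $|\bal-\alpha|\leq2\eta d$. Let $|S|\leq|U|/2$, and let $e(S)$ be the number of hyperedges of $H$ contained in $S$. Then
$$I(S)\leq e(S)+\eta d|S|\leq\left(\tfrac23\alpha+\eta d\right)|S|\leq(\bal-4\eta d)|S| .$$
The number of hyperedges of $H$ meeting $S$ is at least
$$\frac{\vol\,S-e(S)}{r-1}\geq\frac{r-\eta r-\frac23}{r-1}\,\alpha|S|\geq\Big(1+\frac1{3r}\Big)\alpha|S|=(\alpha+8\eta d)|S| .$$
At most $\eta d|S|$ of them meet $B$, so $M(S)\geq(\bal+4\eta d)|S|$. Since $I(S)=\bal|U|-M(U\setminus S)$ for every $S$, the two estimates give
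\begin{equation}
\label{cut}
\bal|S|-I(S)\geq4\eta d\,\min(|S|,|U\setminus S|)\quad\text{for all }S\subset U .
\end{equation}
In particular no subgraph is denser than $\bal$, and (a) follows from the first result quoted in Section \ref{rows}.

For $A'\in\mathcal A$, the left side of (\ref{cut}) is the sum of $a'_{ev}$ over $v\in S$ and $e\cap U\not\subset S$. Apply this to $S=\{v:\pi_v>\tau\}$ and integrate against $2|\tau|\,d\tau$. Since the median is $0$, we get
\begin{align*}
4\eta d\,\|\pi\|^2&\leq\sum a'_{ev}\big(\pi_v|\pi_v|-\pi_e|\pi_e|\big)\\
&\leq\sum a'_{ev}(\pi_v-\pi_e)\big(|\pi_v|+|\pi_e|\big).
\end{align*}
Also $\sum a'_{ev}(|\pi_v|+|\pi_e|)^2\leq4\sum_vd_v\pi_v^2\leq8d\|\pi\|^2$. Now (b) follows from the Cauchy--Schwarz inequality.

For (c), take the matrix $A'\in\mathcal A$ nearest to $A$, and put $f=A-A'$. All norms of matrices in this section are Frobenius norms. By the Karush--Kuhn--Tucker conditions there are numbers $\pi_v$ and $\tau_e$ such that
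$$f_{ev}\leq\pi_v+\tau_e\quad\text{for }v\in e\cap U,\qquad\text{with equality if }a'_{ev}>0 .$$
After a shift we may assume that $\pi$ has median $0$. If $a'_{ev}=0$ then $f_{ev}\geq0$, so in all cases $f_{ev}^2\leq f_{ev}(\pi_v+\tau_e)$. The rows of $f$ sum to zero, and therefore
$$\|f\|^2\leq\sum_{v\in U}\pi_v(s_v-\bal).$$
If $a'_{ev}>0$ and $\pi_e=\pi_{v'}$ with $v'\in e\cap U$, then $0\leq\pi_v-\pi_e\leq f_{ev}-f_{ev'}$. Hence the left side in (b) is at most $2\|f\|^2$, so $\|\pi\|\leq\|f\|/(\eta\sqrt d)$. Together with the last display this proves (c).
\end{proof}

Apply part (a) to a matrix with loads $s^*$. Since $s^*$ minimizes $\|s\|$, we see that $s^*$ is constant on $U$.

Next we take the clusters into account. Inside a cluster we have no control over the residual capacities, so we reuse a part of a flow that is already known to exist.

\begin{lemma}
\label{hoffman}
Let $A$ be a support matrix. Put $b=s-s^*$, and $y_Q=\sum_{v\in Q}|b_v|$ for each cluster $Q$. There is a support matrix $A^*$ with loads $s^*$ such that the numbers $F_v=\sum_e|a_{ev}-a^*_{ev}|$ satisfy
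$$\sum_vd_vF_v^2\leq K\Big(d\,\|b\|^2+\sum_Q(\vol\,Q+d^2)\,y_Q^2\Big).$$
\end{lemma}

\begin{proof}
Take any support matrix $A^\circ$ with loads $s^*$. Regard $A-A^\circ$ as a flow in the incidence graph of $H$, with $a_{ev}-a^\circ_{ev}$ units going from $v$ to $e$. It is conserved at hyperedges, and its net outflow at $v$ is $b_v$. Decompose it into cycles and simple paths, all following the direction of the flow, where the paths run from vertices with $b_v>0$ to vertices with $b_v<0$.

We keep the paths which avoid $U$. From a path which meets $U$ we keep the segment up to its first vertex in $U$ and the segment from its last vertex in $U$. Everything else is discarded. Subtracting the kept flow from $A$ gives a matrix $A^1$ whose entries lie between those of $A$ and $A^\circ$. It is a support matrix, and its loads agree with $s^*$ on $B$.

Each non-trivial kept segment begins or ends in some cluster $Q$. All its vertices lie in $Q$, except possibly one endpoint in $U$. The segments belonging to $Q$ have total value at most $y_Q$. Put $F^1_v=\sum_e|a_{ev}-a^1_{ev}|$. For $v\in Q$ we get $F^1_v\leq2y_Q$. A hyperedge meets at most one cluster, so by (C1) a vertex of $U$ is an endpoint of segments from at most $d$ clusters. Consequently
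$$\sum_{v\in U}(F^1_v)^2\leq d\sum_Qy_Q^2 .$$

The mean load of $A^1$ on $U$ is the constant value of $s^*$ on $U$. The load at $v\in U$ differs from this value by at most $|b_v|+F^1_v$. Lemma \ref{route}(c) now gives a matrix $A^*$ with loads $s^*$, agreeing with $A^1$ on $B$, such that
$$\|A^1-A^*\|^2\leq\frac Kd\Big(\|b\|^2+d\sum_Qy_Q^2\Big).$$
Put $F^2_v=\sum_e|a^1_{ev}-a^*_{ev}|$. Degrees in $U$ are at most $2d$, so $\sum_vd_v(F^2_v)^2\leq4d^2\|A^1-A^*\|^2$. The lemma follows from $F_v\leq F_v^1+F_v^2$.
\end{proof}

\begin{proposition}
\label{rate}
Suppose $H$ has an expanding core of degree $d$. Declare some of the clusters small and the others large, and put
$$P=d+\max_{Q\text{ small}}(\vol\,Q+d^2)|Q|,\qquad R=\sum_{Q\text{ large}}(\vol\,Q+d^2)(\vol\,Q)^2 ,$$
where an empty maximum is $0$. Then for any initial matrix, and any order of rows within each sweep,
$$G_t\leq\max\big(R,\ G_0\exp(-ct/P)\big).$$
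\end{proposition}

\begin{proof}
Let $A$ be the matrix after sweep $t$, and let $A^*$ be given by Lemma \ref{hoffman}. Let $s^e$ be the loads just after row $e$ was equalized in this sweep, and let $\nu_v$ be the total variation of the load of $v$ during the sweep. This load changes at most $d_v$ times, so Lemma \ref{step}(c) gives $\sum_v\nu_v^2/d_v\leq2(G_{t-1}-G_t)$, with isolated vertices omitted. By (\ref{energy}) and Lemma \ref{step}(a),
$$G_t\leq\sum_{e,v}s_v(a_{ev}-a^*_{ev})\leq\sum_{e,v}(s_v-s^e_v)(a_{ev}-a^*_{ev})\leq\sum_v\nu_vF_v .$$
Thus $G_t^2\leq2(G_{t-1}-G_t)\sum_vd_vF_v^2$.

For small clusters use $y_Q^2\leq|Q|\sum_{v\in Q}b_v^2$. For large clusters use $y_Q\leq\vol\,Q$. With (\ref{energy}) this gives $\sum_vd_vF_v^2\leq K(PG_t+R)$. If $G_t>R$, it follows that $G_t\leq KP(G_{t-1}-G_t)$. The same then holds for all earlier sweeps, because the energy is non-increasing.
\end{proof}

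\section{Sparse random hypergraphs}
\label{sparse}

Let $H=H_r(n,m)$, and put $\delta=\eta/(2r^2)$. Throughout, $d_0$ is sufficiently large in terms of $r$.

\begin{lemma}
\label{sets}
If $d\geq d_0$, then whp

\noindent
(a) each $S\subset V$ with $|S|\leq n/2$ contains at most $\frac{2d}{3r}|S|$ hyperedges;

\noindent
(b) for each $S\subset V$ with $|S|\leq\delta n$, at most $\frac{\eta d}{2r}|S|$ hyperedges have two or more vertices in $S$.
\end{lemma}

\begin{proof}
Let $|S|=k=\sigma n$, and let $x$ be the stated bound. The number in question is binomial with mean at most $\rho x$, where $\rho=3\sigma/2\leq3/4$ in (a) and $\rho=\sigma/(2\delta)\leq1/2$ in (b). By Chernoff's bound it exceeds $x$ with probability at most $(\rho\,\ee^{1-\rho})^x\leq\sigma^{cdk}$. There are at most $(\ee/\sigma)^k\leq\sigma^{-3k}$ sets of size $k$. For $cd\geq4$ the total probability is at most $\sum_{1\leq k\leq n/2}(k/n)^k=o(1)$.
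\end{proof}

The core is obtained by peeling, in the manner of Alon and Kahale \cite{AK}.

\begin{proposition}
\label{core}
Let $d_0\leq d=O(\log n)$. There is a random variable $Z\geq0$ with $\EE Z\leq n$ such that whp $H$ has an expanding core of degree $d$ whose clusters satisfy
$$\sum_Q\exp\big(c\,(\vol\,Q+d|Q|)\big)\leq Z .$$
\end{proposition}

\begin{proof}
Let $B_0$ be the set of vertices with $|d_v-d|>\eta d$. Then $\EE|B_0|\leq2n\exp(-\eta^2d/3)\leq\delta n/4$. Changing one hyperedge changes $|B_0|$ by at most $2r$, so $|B_0|\leq\delta n/2$ whp by the bounded differences inequality. Assume this and the conclusions of Lemma \ref{sets}.

Start with $B=B_0$. As long as some vertex outside $B$ lies in more than $\eta d$ hyperedges meeting $B$, add it to $B$. Suppose that at some moment the added vertices form half of $B$. Then $|B|\leq\delta n$, and more than $\eta d|B|/(2r)$ hyperedges have two or more vertices in $B$, contrary to Lemma \ref{sets}(b). So the process stops with $|B|\leq\delta n$, and $U=V\setminus B$ is an expanding core.

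The hyperedges which caused a vertex to be added join it to its own cluster. So the same count applies to each cluster $Q$, and at least half of $Q$ lies in $B_0$. Put $\Delta(S)=\sum_{v\in S}|d_v-d|$. We have shown that $\Delta(Q)\geq\eta d|Q|/2$, and hence $\vol\,Q+d|Q|\leq K\Delta(Q)$.

Let $\theta=\eta/(8r)$. Define $Z$ as the sum of $\exp(\theta\Delta(S)/2)$ over all non-empty connected sets $S\subset V$ with $\Delta(S)\geq\eta d|S|/2$. It remains to bound $\EE Z$.

A connected set of size $k\geq2$ is covered by a connected family $J$ of $j\leq k-1$ hyperedges. Two random hyperedges meet with probability at most $r^2/n$. Summing over spanning trees, the expected number of connected families of size $j$ is at most
$$\binom mj\,j^{\,j-2}\Big(\frac{r^2}n\Big)^{j-1}\leq n\,(\ee rd)^j .$$
Each family covers at most $2^{rj}$ sets. So the expected number of pairs $(J,S)$ with $|S|=k$ is at most $n(Kd)^k$. This also holds for $k=1$, with $J$ empty.

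Condition on the hyperedges of $J$, and fix $S$ and signs $\epsilon_v=\pm1$ for $v\in S$. Put $X_i=\sum_{v\in S\cap e_i}\epsilon_v$. Then $\sum_{v\in S}\epsilon_v(d_v-d)=\sum_i(X_i-\EE X_i)$, with unconditional expectations on the right. All terms are at most $2r$ in absolute value, so those from $J$ contribute at most $2rk$. The others are independent and centred, with total variance at most $rdk$. Using $\ee^x\leq1+x+x^2$ for $|x|\leq1$ and summing over the signs, we obtain
$$\EE\big(\exp(\theta\Delta(S))\,\big|\,J\big)\leq2^k\exp(2\theta rk+\theta^2rdk)\leq(2\ee)^k\exp(\theta\eta dk/8).$$
If $S$ contributes to $Z$, its contribution is at most $\exp(\theta\Delta(S)-\theta\eta dk/4)$. Hence $\EE Z\leq n\sum_{k\geq1}\big(Kd\exp(-\theta\eta d/8)\big)^k\leq n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
The range $d\geq K_0\log n$ is covered by part (b), which is proved in the next section. Let $d\leq K_0\log n$. Whp $Z\leq n^2$, so every cluster has $\vol\,Q\leq K\log n$ and $|Q|\leq Kd^{-1}\log n$. Declare all clusters small. Then $R=0$ and $P\leq K\log^2n$, so by Proposition \ref{rate}
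\begin{equation}
\label{late}
G_t\leq G_0\exp(-ct/\log^2n).
\end{equation}
Since $G_0\leq m^2\leq n^3$, Lemma \ref{final} applies after $K\log^3n$ sweeps.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{law}]
Here the constants may depend on the bound for $d$. We have $\EE G_0\leq\EE\sum_vd_v^2\leq Kn$. So whp both $G_0$ and $Z$ are at most $t_0n$, and (\ref{late}) holds. Given $t\geq t_0$, declare a cluster small if its volume is at most $t^{1/3}$. Then $P\leq Kt^{2/3}$ and $R\leq KZ\exp(-ct^{1/3})$, so
$$G_t\leq Ktn\exp(-ct^{1/3}).$$
Take the geometric mean of this bound and (\ref{late}). The factor $Kt$ is absorbed by decreasing $c$, and (\ref{energy}) completes the proof.
\end{proof}

\section{Dense random hypergraphs}
\label{dense}

In this section we prove Theorem \ref{main}(b). During the first sweep the rows are still close to uniform, and they arrive in random order. Put $y_v=s_v-d/r$, so that $\sum_vy_v=0$. As in \cite{PTW}, we use a hyperbolic potential:
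$$\Psi=\sum_v(\cosh y_v-1)=2\sum_vg(y_v)^2,\qquad g(y)=\sinh(y/2).$$

\begin{lemma}
\label{cosh}
(a) Suppose $a_{ev}\geq1/(2r)$ for all $v\in e$. Then equalizing row $e$ decreases $\Psi$ by at least $c\max_{v,v'\in e}(g(y_v)-g(y_{v'}))^2$.

\noindent
(b) If $\mu$ is a median of $y$, then $\Psi\leq20\sum_v(g(y_v)-g(\mu))^2$.
\end{lemma}

\begin{proof}
(a) Let $x+\rho$ and $x-\rho$ be the largest and smallest values of $y$ on $e$. Move $h=\min(\rho,1/(2r))$ from a vertex with the first value to a vertex with the second. This decreases $\Psi$ by
$$2\cosh x\,\big(\cosh\rho-\cosh(\rho-h)\big)\geq2\big(1-\ee^{-1/(2r)}\big)\cosh x\,(\cosh\rho-1).$$
On the other hand, $(g(x+\rho)-g(x-\rho))^2=(\cosh x+1)(\cosh\rho-1)$. Now apply Lemma \ref{step}(b).

(b) The case $\mu=0$ is trivial, and by symmetry we may assume $\mu>0$. The function $g$ is odd, and convex on $[0,\infty)$. Hence $g(\mu)-g(y)\geq(\mu-y)g(\mu)/(2\mu)$ for all $y\leq\mu$. Since $\sum_v(\mu-y_v)_+\geq n\mu$, we get $\sum_v|g(y_v)-g(\mu)|\geq ng(\mu)/2$. So $ng(\mu)^2\leq4\sum_v(g(y_v)-g(\mu))^2$. The claim follows from $g(y_v)^2\leq2(g(y_v)-g(\mu))^2+2g(\mu)^2$.
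\end{proof}

Let $0<\zeta\leq1/3$ be a constant to be chosen below, and let $K_0$ be large in terms of $\zeta$ and $r$. Let $\mathcal E_i$ be the event that all degrees of $H$ lie within $\zeta d$ of $d$ and that every $\pi\in\R^V$ with median $0$ satisfies
\begin{equation}
\label{gap}
\sum_{j>i}\ \max_{v,v'\in e_j}(\pi_v-\pi_{v'})^2\geq\eta^2d\,\|\pi\|^2 .
\end{equation}
These events decrease with $i$. Put $i_0=\lfloor m/2\rfloor$. The hyperedges $e_j$ with $j>i_0$ form a random hypergraph of average degree at least $d/2$. By Chernoff's bound and Lemma \ref{sets}(a), whp the whole of $V$ is an expanding core of this hypergraph. Then Lemma \ref{route}(a),(b) gives (\ref{gap}) for $i=i_0$. So $\mathcal E_{i_0}$ holds whp.

On $\mathcal E_0$ the initial matrix has $a_{ev}\geq1/(2r)$ for $v\in e$, and $|y_v|\leq\zeta d$. Let $\Psi_i$ be the potential after $i$ rows have been equalized. Condition on the multiset of all hyperedges and on $e_1,\ldots,e_i$. This determines the current loads and whether $\mathcal E_i$ holds. The hyperedge $e_{i+1}$ is uniform among the remaining ones, and its row has not yet been changed. Lemma \ref{cosh} and (\ref{gap}), with $\pi_v=g(y_v)-g(\mu)$, yield
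$$\EE\big(\Psi_{i+1}1_{\mathcal E_{i+1}}\big)\leq(1-c_1d/m)\,\EE\big(\Psi_i1_{\mathcal E_i}\big),$$
where $0<c_1\leq1$ depends only on $r$. Choose $\zeta=c_1/6$. For $K_0$ large,
$$\EE\big(\Psi_{i_0}1_{\mathcal E_{i_0}}\big)\leq n\exp(\zeta d-c_1d/3)\leq n^{-10}.$$
The potential does not increase in the rest of the sweep. So whp, at its end, $|s_v-m/n|\leq n^{-4}$ for all $v$. Then $m/n\leq\alpha_1\leq m/n+n^{-4}$, which forces $\alpha_1=m/n$. Thus $H$ has a single factor and the matrix is final. This proves Theorem \ref{main}(b).

\section{Slow paths}
\label{paths}

Let $L\geq3$ be odd, and put $N=(r-1)L+1$. An {\it alternating path} of length $L$ is a connected component of $H$ with the following structure. Its vertices can be numbered $1,\ldots,N$ so that its hyperedges are
$$f_i=\{(r-1)(i-1)+1,\ \ldots,\ (r-1)i+1\},\qquad i=1,\ldots,L .$$
Moreover, the $f_i$ with odd $i$ are among the first $\lfloor m/2\rfloor$ rows, and those with even $i$ are among the remaining rows. Such a path has no denser subgraph, so $s_v^*=L/N$ on it.

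\begin{lemma}
\label{slow}
If $L$ is large in terms of $r$, then after $t$ sweeps some vertex of an alternating path satisfies $s_v-s_v^*\geq cL^{-1}\exp(-Kt/L^2)$.
\end{lemma}

\begin{proof}
Call the vertices of degree $2$ joints. We claim that all entries at joints stay in $[0,\frac1{r-1}]$. This holds initially. Suppose that the two end vertices of $f_i$ receive $p$ and $q$ from other hyperedges, with $p,q\in[0,\frac1{r-1}]$. The mean load on $f_i$ is $\ell=(1+p+q)/r$, and both $\ell-p$ and $\ell-q$ lie in $[0,\frac1{r-1}]$. This proves the claim. It also shows that each equalization replaces the loads on $f_i$ by their mean.

Put $Y(k)=\sum_{j\leq k}(L/N-s_j)$, and extend $Y$ linearly between integers. Equalizing $f_i$ replaces $Y$ by its chord on the interval $[(r-1)(i-1),(r-1)i+1]$. Since $L$ is odd, the symmetry $Y(N-x)=-Y(x)$ holds after each half of a sweep. In particular the chord of the middle hyperedge vanishes at $N/2$. So on $[0,N/2]$ each half of a sweep replaces $Y$ by chords on intervals of length at most $r$ with disjoint interiors, and $Y(0)=Y(N/2)=0$.

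Initially $s_j=\frac1{r-1}-\sigma_j$, where $\sigma_j\geq0$ vanishes outside $f_1\cup f_L$. A direct computation gives $\sigma_1=\frac1{(r-1)(2r-1)}$ and $\sum_{j\in f_1}\sigma_j=\frac1{2(r-1)}$. Hence $Y(k)=(\frac12-\frac kN)/(r-1)$ for $r\leq k\leq N/2$, and $Y(k)\geq c$ for $1\leq k<r$. With $\theta=2\pi/N$, this shows that $Y(k)\geq c\sin\theta k$ at all integers $k\in[0,N/2]$.

For $0\leq a\leq x\leq b\leq N/2$ with $0<b-a\leq r$ we have
$$\sin\theta x=\frac{\sin\theta a\,\sin\theta(b-x)+\sin\theta b\,\sin\theta(x-a)}{\sin\theta(b-a)} .$$
So the chord of $\sin\theta x$ on $[a,b]$ is at least $\frac{\sin\theta r}{\theta r}\sin\theta x\geq(1-K/L^2)\sin\theta x$. By induction, $Y(k)\geq c(1-K/L^2)^{2t}\sin\theta k$ after $t$ sweeps. Take $k=\lfloor N/4\rfloor$ and use $\sum_{j>k}(s_j-L/N)=Y(k)$.
\end{proof}

\begin{lemma}
\label{many}
There is $\gamma=\gamma(r)>0$ such that for $d\geq1$, whp, for all odd $L$ with $3\leq L\leq\gamma d^{-1}\log n$, the number of alternating paths of length $L$ is at least $n\exp(-KdL)\geq\sqrt n$.
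\end{lemma}

\begin{proof}
Let $X$ be this number and $\mu=\EE X$. Let $p_N=\binom{n-N}r/\binom nr\geq1-rN/n$ be the probability that a hyperedge avoids $N$ given vertices. Choose a numbered set of $N$ vertices and the positions of the $L$ rows. Each path arises from the same number of such choices, which is at most $2(r!)^L$. Therefore, for large $n$,
$$\mu\geq\frac{n^N(m/3)^L}{3(r!)^L}\binom nr^{-L}p_N^{\,m}\geq\frac n3\Big(\frac d{3r}\Big)^L\ee^{-2dN}\geq2n\exp(-KdL).$$
Choose $\gamma\leq1/(2K)$. Distinct components are disjoint and $p_{2N}\leq p_N^2$, so
$$\EE X(X-1)\leq\mu^2p_N^{-2L}=\mu^2(1+O(L^2/n)).$$
By Chebyshev's inequality, $X<\mu/2$ has probability $O(n^{-1/2})$. It remains to sum over the $O(\log n)$ values of $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Let $L$ be the largest odd integer not exceeding $\gamma d^{-1}\log n$. Lemma \ref{slow} applies if $c_0$ is small. Whp the factor of density $\alpha_i=L/N$ has at least $\sqrt n$ vertices, so a final matrix has $s_v-\alpha_i<n^{-1/2}$ on this factor. By Lemma \ref{slow} this fails for all $t\leq cL^2\log n$.
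\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{law}]
Let $L$ be the largest odd integer not exceeding $\min(t^{1/3},\gamma d^{-1}\log n)$. Since $d$ is bounded, the two lemmas give
$$\frac1n\|s(t)-s^*\|^2\geq\exp\Big(-KL-\frac{Kt}{L^2}\Big)\geq\exp\Big(-Kt^{1/3}-\frac{Kt}{\log^2n}\Big).\qedhere$$
\end{proof}

\section{Arbitrary weighted hypergraphs}
\label{worst}

Let $A$ be a support matrix of a weighted hypergraph without isolated vertices. Compute the levels $\ell_e$ of all rows, without changing $A$. Let $E_\tau=\{e:\ell_e\geq\tau\}$, and let $V_\tau$ be the union of these hyperedges. We define $\beta$ as the largest density among the non-empty subgraphs $(V_\tau,E_\tau)$. It can be found in $O(D+m\log m)$ operations.

For $p>1$ put $\Phi_p=\sum_vw_vs_v^p$ and $M_p=(\Phi_p/\wt(V))^{1/p}$. Equalization decreases $\Phi_p$ for all $p$ at once, so we are free to choose $p$ in the analysis. The next lemma says that either the rows can make substantial progress, or one of the subgraphs above is dense.

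\begin{lemma}
\label{gain}
Let $0<\delta\leq1$ and $\beta\leq\ee^{-\delta}M_p$. Let $\Gamma_e$ be the decrease of $\Phi_p$ obtained by equalizing row $e$ of $A$. Then $\sum_e\Gamma_e\geq\delta^2\Phi_p/22$.
\end{lemma}

\begin{proof}
Put $\psi(x)=px^{p-1}$ and $\xi=\delta/(8p)$. We estimate separately the terms in Lemma \ref{step}(c) with $s_v>\ell_e$ and those with $s_v\leq\ell_e$.

If $s_v>\ell_e$, the integral equals $\int_{s_v-a_{ev}}^{s_v}(\psi(x)-\psi(\ell_e))_+\,dx$. Restricting it to $x\geq s_v-\xi a_{ev}$, we see that it is at least
$$\xi a_{ev}\big(\psi((1-\xi)s_v)-\psi(\ell_e)\big).$$
This expression is non-positive when $s_v\leq\ell_e$, so we may sum it over all pairs. Thus the terms of the first kind add up to at least
\begin{equation}
\label{down}
\xi\sum_vw_vs_v\,\psi((1-\xi)s_v)-\xi\sum_eu_e\psi(\ell_e).
\end{equation}

For the second kind, put $q_v=\max_{e\ni v}\ell_e$, and for each $v$ use only one hyperedge attaining the maximum. If $q_v\geq s_v+\xi\beta$, the integral is
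$$\int_{s_v}^{q_v}(\psi(q_v)-\psi(x))\,dx\geq\xi\beta\big(\psi(q_v)-\psi(s_v+\xi\beta)\big).$$
Otherwise the right side is negative. So these terms add up to at least
\begin{equation}
\label{up}
\xi\beta\sum_vw_v\psi(q_v)-\xi\beta\sum_vw_v\psi(s_v+\xi\beta).
\end{equation}

Since $V_\tau=\{v:q_v\geq\tau\}$, integrating $\wt(E_\tau)\leq\beta\,\wt(V_\tau)$ against $d\psi(\tau)$ gives $\sum_eu_e\psi(\ell_e)\leq\beta\sum_vw_v\psi(q_v)$. By the power mean and Minkowski inequalities,
$$\sum_vw_v(s_v+\xi\beta)^{p-1}\leq\wt(V)\,\big((1+\xi)M_p\big)^{p-1}.$$
Adding (\ref{down}) and (\ref{up}), we obtain
$$\sum_e\Gamma_e\geq\xi p\,\Phi_p\big((1-\xi)^{p-1}-\ee^{-\delta}(1+\xi)^{p-1}\big)\geq\frac\delta8\,\Phi_p\Big(1-\frac\delta8-\ee^{-7\delta/8}\Big).$$
Finally, $\ee^{-7\delta/8}\leq1-\delta/2$ for $0\leq\delta\leq1$, and $3/64>1/22$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{arb}(a)]
For $0<\Lambda\leq\omega$, let $\tau_\Lambda$ be the first time at which $s_{\max}\leq\ee^\Lambda\alpha_1$. We have $\tau_\omega=0$, because $w_vs_v\leq\wt(E)\leq\alpha_1\wt(V)$. Call a time $\Lambda$-bad if it is at least $\tau_\Lambda$ and $s_{\max}>\ee^{\Lambda/2}\beta$.

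Put $p=4\omega/\Lambda$ and $\delta=\min(1,\Lambda/4)$. At a $\Lambda$-bad time,
$$M_p\geq W^{-1/p}s_{\max}\geq\ee^{-\Lambda/4}s_{\max}>\ee^{\delta}\beta .$$
By Lemma \ref{gain}, the next step decreases $\log\Phi_p$ by at least $\delta^2/(22m)$ in conditional expectation. From time $\tau_\Lambda$ on, $\Phi_p$ is non-increasing and satisfies
$$\alpha_1^p\min_vw_v\leq\Phi_p\leq\wt(V)(\ee^\Lambda\alpha_1)^p .$$
So $\log\Phi_p$ can decrease by at most $5\omega$ in total. Hence the expected number of $\Lambda$-bad times is at most $110\,m\omega/\delta^2$.

Since $\beta\leq\alpha_1$, every time in $[\tau_\Lambda,\tau_{\Lambda/2})$ is $\Lambda$-bad. Let $\Lambda$ run through $\omega,\omega/2,\omega/4,\ldots$, stopping at the first value with $\Lambda/2\leq\log(1+\varepsilon)$. Every time at which $s_{\max}>(1+\varepsilon)\beta$ is $\Lambda$-bad for one of these values. The sum of $\delta^{-2}$ over them is $O(\log\omega+\varepsilon^{-2})$.
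\end{proof}

\begin{proof}[Proof of Theorem \ref{arb}(b)]
Put $\lambda=2\varepsilon$, and let $L\geq6/\lambda$. Take vertices $0,\ldots,L$ with weights $w_0=1$ and $w_k=\lambda(1+\lambda)^{k-1}$ for $k\geq1$. The hyperedges are $\{0\}$ of weight $1$, and $\{k-1,k\}$ of weight $w_k$ for $1\leq k\leq L$. Then $W=(1+\lambda)^L/\lambda$.

Let $z_k$ be the fraction of the hyperedge $\{k-1,k\}$ placed on $k$, and put $z_{L+1}=1$. The loads are
$$s_0=1+\lambda(1-z_1),\qquad s_k=z_k+(1+\lambda)(1-z_{k+1})\quad(k\geq1).$$
Taking all $z_k=1$ shows that $\alpha_1=1$. We start instead from $z_1=\ldots=z_L=0$. Equalization acts by
$$z_1\leftarrow z_2,\qquad z_k\leftarrow\frac{z_{k-1}+(1+\lambda)z_{k+1}}{2+\lambda}\quad(2\leq k\leq L).$$
Applied to $h_k=\cosh(\lambda(k-\frac32))$, the right sides are at most $(1+2\lambda^2)h_k$. By induction, after $i$ random steps $\EE z_k\leq\exp(2\lambda^2i/m)\,h_k/h_{L+1}$. For $i=\lfloor mL/(4\lambda)\rfloor$ this gives $\EE z_1\leq4\exp(-\lambda L/2)<1/4$. So with probability at least $1/2$ we have $z_1<1/2$, and then $s_0>1+\varepsilon$. It remains to note that $s_{\max}$ is non-increasing and that $\lambda L\geq\log(\lambda W)$.
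\end{proof}

\begin{proof}[Proof of Theorem \ref{arb}(c)]
Put $k=n/2$, $\theta=\pi/k$, $\kappa=k/(2\pi)$ and
$$g(i,j)=\kappa\,(\cos\theta)^{i+j}\cos(\theta(i-j)).$$
Take the complete bipartite graph on $x_1,\ldots,x_k$ and $y_1,\ldots,y_k$, with unit weights and with the edges $\{x_i,y_j\}$ in lexicographic order. Add one-vertex hyperedges $\{x_i\}$ of weight $\kappa+g(i,0)$ and $\{y_j\}$ of weight $\kappa+g(0,j)$. All degrees are equal, so initially each edge is split in half. The initial loads of $x_i$ and $y_j$ deviate from $\alpha=k/2+\kappa$ by $g(i,0)$ and $g(0,j)$.

Suppose for the moment that every equalization replaces the two loads by their mean. With $\mu=-(\cos\theta)^k\in(-1,0)$ we have
\begin{gather*}
g(i,j)=\tfrac12\big(g(i,j-1)+g(i-1,j)\big),\\
g(i,k)=\mu\,g(i,0),\qquad g(k,j)=\mu\,g(0,j).
\end{gather*}
So in the first sweep the edge $\{x_i,y_j\}$ leaves both of its vertices with deviation $g(i,j)$, and each sweep multiplies all deviations by $\mu$. In sweep $t+1$ this edge moves the amount $\mu^tf_{ij}$, where
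$$|f_{ij}|=\tfrac12|g(i-1,j)-g(i,j-1)|\leq\kappa\sin\theta\leq\tfrac12 .$$
The partial sums of $\sum_t\mu^t$ lie in $[0,1]$. Hence all entries of the edge stay in $[0,1]$, which justifies our assumption.

The loads converge to $\alpha$, so $\alpha_1=\alpha$. After $t$ sweeps, the deviation at $x_1$ (for even $t$) or at $x_k$ (for odd $t$) is at least $\kappa|\mu|^{t+1}$. If $t+1\leq k/25$, then $|\mu|^{t+1}\geq1-(t+1)k\theta^2/2>4/5$. Since $\kappa/\alpha=1/(\pi+1)$, we get $s_{\max}>\frac76\alpha_1$.
\end{proof}

To summarize, row equalization is an exact algorithm of nearly linear complexity on random hypergraphs of sufficiently large average degree. On arbitrary hypergraphs its efficiency depends on the order of the rows, and choosing them at random gives an approximation guarantee that is independent of the degrees, sizes and weights of the hyperedges.

\end{document}
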